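# Nearest Neighbors and Gaussian Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic model for classifying curves and images has two Gaussian classes in an infinite-dimensional Hilbert space. We determine when the $k$-nearest neighbor rule is consistent in this model. The answer covers every pair of classes with positive Bayes risk, and every singular pair with a common reproducing kernel Hilbert space. When the Bayes risk is positive, the rule is asymptotically the Bayes test with its threshold displaced by half the difference of the effective dimensions of the classes. Among the singular examples, two Brownian motions are told apart if and only if their volatilities differ by a factor greater than $2$.

## 1. Introduction

In binary classification we observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in E\times\{0,1\}$ and must predict $Y$ from $X$. The *$k$-nearest neighbor ($k$-NN) rule* predicts $1$ when at least half of the $k$ sample points closest to $X$ have label $1$. We denote its error probability by $R_n$, and call the rule *consistent* if $R_n$ tends to the Bayes risk $R^*$. Throughout, $k=k_n$ is nondecreasing, $k_n\to\infty$ and $k_n/n\to0$.

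We study the model in which $E$ is a real separable infinite-dimensional Hilbert space and

$$\mathbb P(Y=j)=\pi_j\in(0,1),\qquad (X\mid Y=j)\sim\gamma_j=N(m_j,C_j),\qquad j=0,1. \tag{1.1}$$

The covariances $C_j$ are injective trace-class operators, and $\gamma_0\ne\gamma_1$.

In finite dimensions the rule is always consistent [18]. In infinite dimensions it is consistent when the regression function satisfies the Lebesgue differentiation theorem; see Cérou and Guyader [4], and also [10, 15]. That theorem can fail for a Gaussian measure [16, 17]. It does so whenever the number of covariance eigenvalues in a dyadic interval is unbounded [20]. These counterexamples use specially constructed Borel sets as labels, so their classes are not Gaussian.

For Gaussian classes, Baíllo, Cuevas and Cuesta-Albertos [1] proved consistency in the supremum norm for a family of processes with continuous likelihood ratios. In general the likelihood ratio is discontinuous. It may also fail to exist, in which case the classes are mutually singular and $R^*=0$ [2, 5]. To our knowledge it has remained open for which Gaussian classes the $k$-NN rule is consistent. In this paper:

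- We find the asymptotic risk for every pair with $R^*>0$. The rule is consistent if and only if
$$b(\theta)=\tfrac12\operatorname{tr}\big[C_1(C_1+\theta^{-1}I)^{-1}\big]-\tfrac12\operatorname{tr}\big[C_0(C_0+\theta^{-1}I)^{-1}\big] \tag{1.2}$$
tends to $0$ as $\theta\to\infty$ (Theorem 3.1). Choosing the voting threshold on held-out data restores consistency for all these pairs (Corollary 3.2).
- We give a necessary and sufficient condition for singular pairs with a common reproducing kernel Hilbert space (Theorem 4.1). It always holds when $C_0=C_1$.
- We show that the rule fails on standard examples: Brownian motions with volatility ratio at most $2$, and Matérn fields in dimension $d\ge2$ that differ only in their range (Section 4.1).
- We show that the failure for nearby volatilities occurs in every Banach norm with polynomial small ball exponent, including the supremum norm for Brownian motion (Theorem 5.1).

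For singular pairs with different reproducing kernel Hilbert spaces we obtain only a sufficient condition.

### 1.1. The Ridge Discriminant in Finite Dimensions

Suppose for the moment that $E=\mathbb R^d$, and replace the ball around $x$ by the weight $e^{-\theta\|y-x\|^2/2}$. The weighted mass of class $j$ is $e^{-\Lambda_j(x)}$, where

$$\Lambda_j(x)=\tfrac12\log\det(I+\theta C_j)+\tfrac12\langle P_j(x-m_j),x-m_j\rangle,\qquad P_j=(C_j+\theta^{-1}I)^{-1}. \tag{1.3}$$

Set $D_\theta=\Lambda_0-\Lambda_1$. The *ridge rule* predicts $1$ when $D_\theta(X)+\log(\pi_1/\pi_0)\ge0$. This is a form of regularized discriminant analysis [9] with known parameters. We call it consistent if its risk tends to $R^*$ as $\theta\to\infty$.

The function $D_\theta$ is the log-likelihood ratio for an input observed with white noise of variance $1/\theta$. It is applied, however, to an input without noise. The missing noise would have added $\operatorname{tr}(P_0-P_1)/(2\theta)=b(\theta)$ to its mean. In finite dimensions this bias vanishes as $\theta\to\infty$, since both traces in (1.2) tend to $d$. In infinite dimensions (1.3) still makes sense, but the bias can persist.

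Section 2 provides the estimates that connect the $k$-NN rule to the ridge rule. Sections 3 and 4 treat equivalent and singular classes, and Section 5 treats other norms. A local limit estimate is proved in the Appendix.

## 2. Background

We write $\mathbb E_j$ and $\operatorname{Var}_j$ for moments under $X\sim\gamma_j$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The symbols $O_P$ and $o_P$ denote bounds in probability. We put $\delta=m_1-m_0$.

### 2.1. Gaussian measures

For the facts in this subsection see [3]. If $y\sim N(\bar y,\Sigma)$ in a Hilbert space, then

$$\operatorname{Var}\|y\|^2=2\|\Sigma\|_2^2+4\langle\Sigma\bar y,\bar y\rangle. \tag{2.1}$$

By the Feldman–Hájek theorem, $\gamma_0$ and $\gamma_1$ are either singular or equivalent. They are equivalent exactly when

$$\delta=C_0^{1/2}h,\qquad C_1=C_0^{1/2}(I+T)C_0^{1/2}, \tag{2.2}$$

with $h\in E$, with $T$ self-adjoint and Hilbert–Schmidt, and with $I+T$ positive and invertible.

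Under $\gamma_0$ write $X=m_0+C_0^{1/2}\xi$, where $\xi$ is white noise. In the equivalent case, take coordinates in an eigenbasis of $T$, with eigenvalues $t_i$. Then

$$Z:=\log\frac{d\gamma_1}{d\gamma_0}(X)=\frac12\sum_i\Big[\xi_i^2-\frac{(\xi_i-h_i)^2}{1+t_i}-\log(1+t_i)\Big]. \tag{2.3}$$

### 2.2. The nearest neighbor vote

Let $\mu=\pi_0\gamma_0+\pi_1\gamma_1$. By log-concavity and full support, the $\gamma_j$-mass of a closed ball $B(x,r)$ is continuous and strictly increasing in $r$. For $0<p<1$ let $B_p(x)$ be the ball around $x$ of $\mu$-mass $p$, and set

$$\eta_p(x)=\pi_1\gamma_1(B_p(x))/p,\qquad p_n=k_n/n.$$

**Lemma 2.1.** *The fraction $\hat\eta_n$ of labels $1$ among the $k$ nearest neighbors of $X$ satisfies $\hat\eta_n=\eta_{p_n}(X)+o_P(1)$.*

*Proof.* Let $U$ be the $\mu$-mass of the ball around $X$ passing through the $(k+1)$-th neighbor. It has the $\mathrm{Beta}(k+1,n-k)$ law and is independent of $(X,Y)$. Given $X$, $Y$ and $U$, the count $k\hat\eta_n$ is binomial with parameters $k$ and $\eta_U(X)$. Finally $U/p_n\to1$ in probability, and the balls are nested, so $\eta_U(X)-\eta_{p_n}(X)\to0$ in probability. ∎

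Since $p_{n+1}\ge p_n/2$ and $p_n\to0$,

$$\text{for all small }p,\text{ the interval }[p,2p]\text{ contains some }p_n. \tag{2.4}$$

### 2.3. Small balls and ridge regression

Put $A_j=C_jP_j$, so that $0\le A_j\le I$ and $P_j=\theta(I-A_j)$. Completing the square in each eigendirection of $C_j$ gives

$$e^{-\theta\|y-x\|^2/2}\,\gamma_j(dy)=e^{-\Lambda_j(x)}\,N\big(m_j+A_j(x-m_j),\ \theta^{-1}A_j\big)(dy). \tag{2.5}$$

The Gaussian measure on the right is centered at the ridge regression fit to $x$. This is the correspondence between ridge regression and Gaussian conditioning; see [13], and [12] for abstract Wiener spaces.

Let $v_j=\|A_j\|_2$ and $y_j=\sqrt\theta\,(I-A_j)(x-m_j)$. Under the Gaussian measure on the right of (2.5), the variable $\theta\|y-x\|^2/2$ has mean and variance

$$M_j=\tfrac12\big(\operatorname{tr}A_j+\|y_j\|^2\big)=\theta\,\partial_\theta\Lambda_j,\qquad \sigma_j^2=\tfrac12v_j^2+\langle A_jy_j,y_j\rangle=-\theta^2\partial_\theta^2\Lambda_j. \tag{2.6}$$

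As $\theta\to\infty$, we have $A_j\to I$ strongly, $v_j$ increases to infinity, and $v_j/\theta$ decreases. We abbreviate $v=v_0$, and call $s=\theta r^2/2$ the *level* of the ball $B(x,r)$.

**Lemma 2.2.** *Let $g$ be the standard normal density. As $\theta\to\infty$, uniformly in $x\in E$ and $r>0$,*

$$\gamma_j(B(x,r))=\frac{e^{s-\Lambda_j(x)}}{\sigma_j(x)}\Big[g\Big(\frac{s-M_j(x)}{\sigma_j(x)}\Big)+o(1)\Big].$$

*In particular, for large $\theta$,*

$$\log\gamma_j(B(x,r))\le s-\Lambda_j(x)-\log\sigma_j(x), \tag{2.7}$$

*with equality up to $O(1)$ whenever $s-M_j(x)=O(\sigma_j(x))$.*

For a fixed center, estimates of this kind go back to Sytaya [19]. For random centers see [6, 7, 8]. We need the uniformity in $x$, and prove it in the Appendix.

We next match the mass $p$ to a value of $\theta$. Put

$$F(\theta)=\mathbb E_0\Lambda_0,\qquad L(\theta)=F(\theta)-\theta F'(\theta).$$

Under $\gamma_0$, the vectors $P_0^{1/2}(X-m_0)$ and $y_0$ are centered, with covariances $A_0$ and $A_0(I-A_0)$. Hence (2.1) and (2.6) give

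$$\operatorname{Var}_0\Lambda_0,\ \operatorname{Var}_0M_0\le\tfrac12v^2,\qquad \theta L'(\theta)=-\theta^2F''(\theta)=\mathbb E_0\sigma_0^2\in\big[\tfrac12v^2,\tfrac32v^2\big]. \tag{2.8}$$

In terms of the eigenvalues $a_i$ of $A_0$,

$$L=\tfrac12\sum_i\big(-\log(1-a_i)-a_i+a_i^2\big)\ge v^2/2.$$

So $L$ increases continuously from $0$ to $\infty$, and we may define $\theta_p$ by $L(\theta_p)=\log(1/p)$.

**Lemma 2.3.** *Let $X\sim\gamma_0$ and $\theta=\theta_p$, and let $B_\pm$ be the balls around $X$ of levels $M_0(X)\pm Kv$. For each $\varepsilon>0$ there is $K$ such that, for all small $p$, with probability at least $1-\varepsilon$,*

$$\gamma_0(B_-)\le pe^{-v},\qquad\gamma_0(B_+)\ge pe^{v}.$$

*Consequently the ball around $X$ of $\gamma_0$-mass $p$ has level $M_0(X)+O_P(v)=\theta F'(\theta)+O_P(v)$.*

*Proof.* Both levels are eventually positive, because $M_0\ge v^2/2$. We have $\sigma_0\ge v/\sqrt2$ and $\sigma_0=O_P(v)$. For fixed $K$, Lemma 2.2 therefore gives

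$$\log\gamma_0(B_\pm)=\pm Kv-(\Lambda_0-M_0)+o_P(v).$$

By (2.8), $\Lambda_0-M_0$ has mean $\log(1/p)$ and standard deviation at most $\sqrt2\,v$. Chebyshev's inequality completes the proof. ∎

## 3. Nearest Neighbors for Equivalent Classes

Suppose that $\gamma_0$ and $\gamma_1$ are equivalent, which is the same as $R^*>0$. Let $R(c)$ be the error probability of the test that predicts $1$ when $Z+\log(\pi_1/\pi_0)\ge c$. Thus $R(0)=R^*$, and $R(c)\to\pi_1$ as $c\to\infty$.

**Theorem 3.1.** *Let $\gamma_0$ and $\gamma_1$ be equivalent, and let $b$ be given by (1.2). As $p\to0$,*

$$\log\frac{\eta_p(X)}{1-\eta_p(X)}=Z+\log\frac{\pi_1}{\pi_0}-b(\theta_p)+o_P(1). \tag{3.1}$$

*Consequently*

$$R_n=R\big(b(\theta_{k_n/n})\big)+o(1). \tag{3.2}$$

*The following are equivalent:*

1. *the $k$-NN rule is consistent;*
2. *the ridge rule is consistent;*
3. *$b(\theta)\to0$ as $\theta\to\infty$.*

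*They hold in particular when the operator $T$ in (2.2) is of trace class.*

*Proof.* By equivalence, it is enough to prove statements in probability under $\gamma_0$. Write $A=A_0$ and $N=I-A$, and put

$$T_\theta=A^{1/2}TA^{1/2},\qquad\Gamma_\theta=T_\theta(I+T_\theta)^{-1},\qquad h_\theta=A^{1/2}h,\qquad\zeta=A^{1/2}\xi.$$

The spectra of the $T_\theta$ lie in a fixed compact subset of $(-1,\infty)$. Since $A\to I$ strongly, we have $h_\theta\to h$. We also have $T_\theta\to T$ and $\Gamma_\theta\to\Gamma:=T(I+T)^{-1}$ in Hilbert–Schmidt norm. From (2.2),

$$P_1=P_0^{1/2}(I-\Gamma_\theta)P_0^{1/2},\qquad A_1-A_0=N^{1/2}\Gamma_\theta N^{1/2}. \tag{3.3}$$

Thus $2b=\operatorname{tr}(\Gamma_\theta N)$. Now $T_\theta-\Gamma_\theta=T_\theta\Gamma_\theta$ converges in trace norm, while $N\to0$ strongly. Hence

$$b(\theta)=\tfrac12\operatorname{tr}(TAN)+o(1). \tag{3.4}$$

Since $|\operatorname{tr}(TAN)|\le\|TN\|_2\,v$, we have $b=o(v)$. If $T$ is of trace class, (3.4) gives $b\to0$.

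*Step 1: the ridge statistic.* By (1.3) and (3.3),

$$D_\theta=-\tfrac12\log\det(I+T_\theta)+\tfrac12\langle\Gamma_\theta\zeta,\zeta\rangle+\langle(I-\Gamma_\theta)h_\theta,\zeta\rangle-\tfrac12\langle(I-\Gamma_\theta)h_\theta,h_\theta\rangle.$$

Regard this as a polynomial in $\xi$. Its quadratic coefficient converges in Hilbert–Schmidt norm to that of (2.3), and its linear coefficient converges in norm to that of (2.3). So $D_\theta-\mathbb E_0D_\theta\to Z-\mathbb E_0Z$ in $L^2$. Moreover,

$$\mathbb E_0D_\theta=-\tfrac12\operatorname{tr}\big[\log(I+T_\theta)-\Gamma_\theta\big]-\tfrac12\langle(I-\Gamma_\theta)h_\theta,h_\theta\rangle-b(\theta).$$

The function $\log(1+t)-t/(1+t)$ is $t^2$ times a continuous function. The first two terms therefore converge to $\mathbb E_0Z$, and

$$D_\theta(X)=Z-b(\theta)+o_P(1). \tag{3.5}$$

*Step 2: the prefactors in Lemma 2.2.* By (3.3), we have $y_0=N^{1/2}\zeta$ and $y_1=y_0-e$, where

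$$e=N^{1/2}\big(\Gamma_\theta\zeta+(I-\Gamma_\theta)h_\theta\big),\qquad\mathbb E_0\|e\|^2=O(1).$$

The variable $\langle y_0,e\rangle$ has bounded variance. Its mean is $\operatorname{tr}(AN\Gamma_\theta)$, which is at most $v\|N\Gamma_\theta\|_2=o(v)$ in absolute value. Therefore

$$M_1-M_0=b-\langle y_0,e\rangle+\tfrac12\|e\|^2=o_P(v).$$

Next, $\|A_1-A_0\|_2=O(1)$ by (3.3). This gives $v_1^2-v^2=O(v)$ and

$$\mathbb E_0\big|\langle(A_1-A_0)y_0,y_0\rangle\big|\le\|A_1-A_0\|_2\,\|AN\|_2=O(v).$$

Also $|\langle A_1y_0,e\rangle|\le\langle A_1y_0,y_0\rangle^{1/2}\|e\|=O_P(v)$. Hence $\sigma_1^2-\sigma_0^2=O_P(v)$, and $\sigma_1/\sigma_0\to1$ in probability.

*Step 3: the vote.* Take $\theta=\theta_p$ and fix $K$. By Step 2 and Lemma 2.2,

$$\log\frac{\gamma_1(B)}{\gamma_0(B)}=D_\theta(X)+o_P(1), \tag{3.6}$$

uniformly over the balls $B$ around $X$ that lie between $B_-$ and $B_+$. The right side is $o_P(v)$, so $\log\mu(B_\pm)=\log\gamma_0(B_\pm)+o_P(v)$. By Lemma 2.3, $B_p(X)$ is one of these balls with probability arbitrarily close to $1$, once $K$ is large and $p$ is small. Now (3.5) and (3.6) give (3.1).

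The law of $Z$ has no atoms, since (2.3) is a sum of independent terms and at least one is a nonconstant polynomial. So (3.1) and Lemma 2.1 give (3.2). Likewise, by (3.5), the ridge rule has risk $R(b(\theta))+o(1)$.

*Step 4: the criterion.* Condition 3 now implies conditions 1 and 2. Suppose that condition 3 fails. Then $T$ is not of trace class.

If $t_i\neq0$, the $i$-th summand of $Z$, once centered, has as its support a half-line containing $[-c_i,c_i]$, where $c_i=|t_i|/(2+2t_i)$. Since $\sum c_i=\infty$, the support of $Z$ is $\mathbb R$. Thus $R$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. This rules out condition 2.

Since $\theta\,\partial_\theta A_j=A_j-A_j^2$, we have $\theta b'=b-(v_1^2-v^2)/2=O(v)$. With (2.8) this yields

$$\frac{d\,b(\theta_p)}{d\log p}\to0\qquad(p\to0). \tag{3.7}$$

By (2.4), the sequence $b(\theta_{p_n})$ does not tend to $0$ either. So (3.2) rules out condition 1. ∎

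The displacement in (3.1) does not depend on $X$. It can therefore be removed without knowing the means or the covariances.

**Corollary 3.2.** *Take $k_n=\lceil\sqrt n\,\rceil$. Among the rules that predict $1$ when $k\hat\eta_n\ge i$, for $0\le i\le k+1$, select one with the fewest errors on an independent sample of size $n$. The selected rule is consistent for every pair of equivalent Gaussian classes.*

*Proof.* Let $U$ be as in Lemma 2.1, and put $b_n=b(\theta_{p_n})$. Since $U$ is independent of $X$, (3.1) holds with $p=U$. By (3.7), $b(\theta_U)=b_n+o_P(1)$.

We have $b_n=o(\sqrt{\log n})$, because $b=o(v)$ and $v^2\le2L$. Hence both $k\eta_U(X)$ and $k(1-\eta_U(X))$ tend to infinity in probability. Chebyshev's inequality for the binomial law gives

$$\log\frac{\hat\eta_n}{1-\hat\eta_n}=Z+\log\frac{\pi_1}{\pi_0}-b_n+o_P(1).$$

The candidate that compares the left side with $-b_n$ is therefore consistent. By Hoeffding's inequality, selection adds $O(\sqrt{(\log n)/n})$ to its risk. ∎

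## 4. Nearest Neighbors for Singular Classes

The two classes have the same reproducing kernel Hilbert space, $C_0^{1/2}E=C_1^{1/2}E$, exactly when for some $\kappa\ge1$

$$\kappa^{-1}C_0\le C_1\le\kappa C_0. \tag{4.1}$$

We place no restriction on the means. Define $z_0(\theta)=-\mathbb E_0D_\theta/\tau$, where $\tau^2=\operatorname{Var}_0D_\theta$. Explicitly,

$$2\,\mathbb E_0D_\theta=\log\frac{\det(I+\theta C_0)}{\det(I+\theta C_1)}+\operatorname{tr}Q_\theta-\langle P_1\delta,\delta\rangle,\qquad\tau^2=\tfrac12\|Q_\theta\|_2^2+\|C_0^{1/2}P_1\delta\|^2,$$

with $Q_\theta=C_0^{1/2}(P_0-P_1)C_0^{1/2}$. Exchanging the classes gives $z_1(\theta)=\mathbb E_1D_\theta/(\operatorname{Var}_1D_\theta)^{1/2}$.

**Theorem 4.1.** *Let $\gamma_0$ and $\gamma_1$ be singular and satisfy (4.1). The error probability of the $k$-NN rule given $Y=j$ tends to $0$ if and only if $z_j(\theta)\to+\infty$. It tends to $1$ if $z_j(\theta)\to-\infty$.*

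*In particular, the $k$-NN rule is consistent if and only if $\min(z_0,z_1)\to\infty$. This holds if and only if the ridge rule is consistent.*

*Proof.* By symmetry take $j=0$ and $X\sim\gamma_0$. By (4.1) and the min–max principle, $\kappa^{-1}\le v_1/v\le\kappa$.

*Step 1: the ridge statistic.* By (4.1) we can write $C_0^{1/2}=C_1^{1/2}V$ with $V$ bounded and invertible. Then $Q_\theta=A_0-V^*A_1V$ is uniformly bounded and tends strongly to $I-V^*V$. Also

$$\kappa\tau^2\ge\|C_1^{1/2}P_1\delta\|^2=\langle A_1P_1\delta,\delta\rangle, \tag{4.2}$$

and the right side increases to $\|C_1^{-1/2}\delta\|^2\in[0,\infty]$.

If $\tau$ were bounded along a sequence $\theta\to\infty$, then $I-V^*V$ would be Hilbert–Schmidt and $\delta$ would lie in $C_0^{1/2}E$. This would give (2.2) with $I+T=(V^*V)^{-1}$. Hence $\tau\to\infty$.

Since $Q_\theta$ is uniformly bounded, each cumulant of $D_\theta$ of order at least three is $O(\tau^2)$. Therefore

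$$D_\theta/\tau+z_0(\theta)\ \text{ converges in law to }N(0,1). \tag{4.3}$$

This proves the assertion about the ridge rule.

*Step 2: a reformulation.* Let $B'_p$ be the ball around $X$ of $\gamma_0$-mass $p$, and set $\rho(p)=\gamma_1(B'_p)/p$. For $0<t<1$ and small $q$, put $p=(1-t)q/\pi_0$. The inequality $\eta_q(X)\ge t$ says that $B_q(X)\subset B'_p$, or equivalently that $\mu(B'_p)\ge q$. Thus

$$\eta_q(X)\ge t\iff\rho\Big(\frac{(1-t)q}{\pi_0}\Big)\ge\frac{\pi_0t}{\pi_1(1-t)}. \tag{4.4}$$

*Step 3: sufficiency.* Take $\theta=\theta_p$. By Lemma 2.3, the bound (2.7) is sharp for $\gamma_0(B'_p)$. Using it as an upper bound for $\gamma_1(B'_p)$ gives

$$\log\rho(p)\le D_\theta+\log(\sigma_0/\sigma_1)+O_P(1)\le D_\theta+O_P(1).$$

If $z_0\to\infty$, then $\rho(p)\to0$ in probability by (4.3). By (4.4) with $t=1/3$ and Lemma 2.1, the error probability given $Y=0$ tends to $0$.

*Step 4: matching $p$ with $\theta$.* For a lower bound on $\rho(p)$, we need a value of $\theta$ at which (2.7) is sharp for $\gamma_1$. Put $u_j(\theta)=\mathbb E_0M_j/\theta$, so that $u_0=F'$. By (2.6), both functions are continuous and decrease strictly to $0$.

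Write $\vartheta=\theta_p$. Call the pair $(p,\theta)$ *matched* if either

- (i) $u_1(\theta)=u_0(\vartheta)$ and $\theta\le64\vartheta$; or
- (ii) $u_1(\theta)=u_0(2\vartheta)$ and $\theta\ge64\vartheta$.

Every small $p$ and every large $\theta$ belongs to a matched pair. Indeed, first solve the equation in (i). If the inequality in (i) fails, solve the equation in (ii) instead, which only increases $\theta/\vartheta$. Along matched pairs, $p\to0$ if and only if $\theta\to\infty$.

We claim that along matched pairs, for every constant $c$,

$$\mathbb P\big(D_\theta\ge\tau,\ \rho(p)\le c\big)\to0. \tag{4.5}$$

Quantities written without an argument are evaluated at $\theta$. The vector $y_1$ has covariance at most $\kappa A_1$. Its mean $\bar y$ satisfies $w:=\langle A_1\bar y,\bar y\rangle\le\kappa\tau^2$, by (4.2). Thus

$$\operatorname{Var}_0M_1=O(v^2+w),\qquad\|A_1^{1/2}y_1\|=\sqrt w+O_P(v).$$

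By (2.6), the ratio $\sigma_1/(v+\sqrt w)$ and its reciprocal are $O_P(1)$. Consequently

$$M_1=\theta u_1(\theta)+O_P(\sigma_1),\qquad\sigma_1=O_P(v+\tau). \tag{4.6}$$

Let $r$ be the radius of $B'_p$. By Lemma 2.3,

$$r^2/2=u_0(\vartheta)+O_P\big(v(\vartheta)/\vartheta\big). \tag{4.7}$$

In case (i), the monotonicity of $v(\theta)$ and $v(\theta)/\theta$ gives $v(\vartheta)/\vartheta\le64v/\theta$. So $\theta r^2/2=M_1+O_P(\sigma_1)$, and (2.7) is sharp for $\gamma_1(B'_p)$. Using it as an upper bound for $\gamma_0(B'_p)$ gives

$$\log\rho(p)\ge D_\theta-\log(\sigma_1/\sigma_0)-O_P(1)\ge D_\theta-\log(1+\tau)-O_P(1).$$

Since $\tau\to\infty$, this proves (4.5) in case (i).

In case (ii), put $a=2\vartheta\le\theta/32$ and $u=u_1(\theta)=F'(a)$. By (2.8),

$$u_0(\vartheta)-u\ge v(\vartheta)^2/(4\vartheta).$$

By (4.7), therefore, $B'_p$ contains $B(X,\sqrt{2u})$ with probability tending to $1$. For this smaller ball, (2.7) is sharp for $\gamma_1$ by (4.6). Since $\Lambda_1=\Lambda_0-D_\theta$, on the event $D_\theta\ge\tau$ we get

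$$\log\gamma_1\big(B(X,\sqrt{2u})\big)\ge\theta u-F(\theta)-O_P(v).$$

Taylor's formula and (2.8) give

$$\theta u-F(\theta)+L(a)=\int_a^\theta(\theta-t)\big(-F''(t)\big)\,dt\ge\frac\theta2\cdot\frac{v(a)^2}{2}\int_a^{2a}\frac{dt}{t^2}=\frac{\theta\,v(a)^2}{8a}.$$

Also by (2.8), $\log(1/p)=L(\vartheta)\ge L(a)-2v(a)^2$. Finally, $\theta/a\ge32$ and $\theta v(a)/a\ge v$. So on the event $D_\theta\ge\tau$, outside a set of vanishing probability,

$$\log\rho(p)\ge\frac{\theta\,v(a)^2}{16a}-O_P(v)\ge v\Big(\frac{v(a)}{16}-O_P(1)\Big).$$

Since $v(a)\to\infty$, this proves (4.5) in case (ii).

*Step 5: necessity.* Suppose that $z_0$ is bounded above along a sequence $\theta\to\infty$. By (4.3), the probability of $D_\theta\ge\tau$ stays bounded away from $0$ along it. For the matched values of $p$, use (2.4) to choose $n$ with $p_n/(3\pi_0)\in[p,2p]$. Since $p\rho(p)$ increases with $p$,

$$\rho\big(p_n/(3\pi_0)\big)\ge\rho(p)/2.$$

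Now apply (4.5), then (4.4) with $t=2/3$, and then Lemma 2.1. The error probability given $Y=0$ stays bounded away from $0$ along these $n$.

If $z_0\to-\infty$, then $\mathbb P(D_\theta\ge\tau)\to1$. Every small $p$ is matched, so $\rho(p)\to\infty$ in probability, and the error probability given $Y=0$ tends to $1$. ∎

Without (4.1), Step 3 still applies if we use the bound $\gamma_1(B)\le e^{s-\Lambda_1}$, which follows from Markov's inequality. Hence, for arbitrary Gaussian classes, the $k$-NN rule has vanishing error provided that

$$\Lambda_{1-j}(X)-\Lambda_j(X)-\log v_j\to\infty\quad\text{in }\gamma_j\text{-probability},\qquad j=0,1. \tag{4.8}$$

### 4.1. Examples

**Corollary 4.2.** *If $C_0=C_1$, the $k$-NN rule is consistent for all means. In particular, $R_n\to0$ whenever $\delta\notin C_0^{1/2}E$.*

*Proof.* In the equivalent case $b=0$. In the singular case,

$$z_j=\frac{\langle P_0\delta,\delta\rangle}{2\langle A_0P_0\delta,\delta\rangle^{1/2}}\ge\tfrac12\langle P_0\delta,\delta\rangle^{1/2}\to\infty.\qquad∎$$

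When the sample size is fixed and the dimension grows, nearest neighbors are known to favor the class with the smaller variance [11]. The next result shows when this preference survives as $n\to\infty$.

For $\alpha>1$, the convex function $f_\alpha(y)=y^\alpha-(\alpha+1)y+\alpha$ satisfies $f_\alpha(1)=0$ and $f_\alpha'(1)=-1$. Let $y_\alpha>1$ be its other root, and put $\beta_*(\alpha)=y_\alpha^{\alpha/2}$. For example, $\beta_*(2)=2$.

**Corollary 4.3.** *Suppose that $\delta=0$, and that $C_0$ and $C_1$ have common eigenvectors, with eigenvalues $\lambda_i\sim c\,i^{-\alpha}$ and $\lambda_i'\sim\beta^2\lambda_i$, where $\beta>1$. Then $R^*=0$, and*

$$R_n\to\pi_1\ \text{ if }\beta<\beta_*(\alpha),\qquad R_n\to0\ \text{ if }\beta>\beta_*(\alpha).$$

*For Brownian motions in $L^2[0,1]$ with volatilities $1$ and $\beta>1$, the $k$-NN rule is consistent if and only if $\beta>2$.*

*Proof.* The classes are singular by (2.2). Comparison with integrals shows that $G(\theta)=\sum_i\log(1+\theta\lambda_i)$ is asymptotic to a multiple of $\theta^{1/\alpha}$, and that $\operatorname{tr}A_0\sim G/\alpha$. With $y=\beta^{2/\alpha}$ it follows that

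$$\frac{2\alpha\,\mathbb E_1D_\theta}{G}\to f_\alpha(y),\qquad\frac{2\alpha\,\mathbb E_0D_\theta}{G}\to\alpha+1-\alpha y-y^{1-\alpha}<0.$$

Both variances are $O(v^2)=O(G)$. Thus $z_0\to\infty$, while $z_1\to\pm\infty$ according to the sign of $f_\alpha(y)$. Now apply Theorem 4.1.

For Brownian motion, $\alpha=2$ and $G(\theta)=\log\cosh\sqrt\theta$. At $\beta=2$,

$$2\,\mathbb E_1D_\theta=G(\theta)+4\theta G'(\theta)-G(4\theta)-4\theta G'(4\theta)\to0.$$

So $z_1\to0$, and the rule is inconsistent at the threshold too. ∎

A centered Matérn field on the $d$-dimensional torus has a covariance that is diagonal in the Fourier basis of $L^2$. Its eigenvalues are $\beta^2(\omega^2+|q|^2)^{-\nu-d/2}$, for $q\in\mathbb Z^d$. Here $\nu>0$ is the smoothness, $\beta>0$ the amplitude and $\omega>0$ the inverse range.

**Corollary 4.4.** *Let the classes be Matérn fields with parameters $(\nu_j,\beta_j,\omega_j)$.*

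1. *If $\nu_0\ne\nu_1$, then $R_n\to0$.*
2. *If $\nu_0=\nu_1=\nu$ and $\beta_1>\beta_0$, then Corollary 4.3 applies, with $\alpha=1+2\nu/d$ and $\beta=\beta_1/\beta_0$.*
3. *Suppose that only the ranges differ, with $\omega_0>\omega_1$. For $d=1$ the rule is consistent. For $d=2$ we have $R_n\to R\big(\tfrac\pi2(\omega_0^2-\omega_1^2)\big)>R^*$. For $d\ge3$ we have $R_n\to\pi_1>R^*$.*

*Proof.* For part 1, suppose $\nu_0>\nu_1$. Put $\alpha_j=1+2\nu_j/d$ and $N_j=\theta^{1/\alpha_j}$, so that $N_1/N_0\to\infty$. Under $\gamma_j$ we have $\Lambda_j=O_P(N_j)$, and $v_j^2=O(N_j)$. The determinant in (1.3) alone gives $\Lambda_1\ge cN_1$. Under $\gamma_1$, with probability tending to $1$, the eigendirections of rank between $N_0$ and $2N_0$ contribute to $\Lambda_0$ at least

$$c\,\theta N_0^{1-\alpha_1}=cN_1(N_1/N_0)^{\alpha_1-1}.$$

So (4.8) holds. Part 2 follows by ordering the frequencies by length.

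For part 3, the eigenvalues of $T$ are positive and satisfy

$$t_q\sim(\nu+d/2)(\omega_0^2-\omega_1^2)|q|^{-2}.$$

Thus $T$ is of trace class for $d=1$, and Hilbert–Schmidt exactly for $d\le3$. Let $a_q$ be the eigenvalues of $A_0$, and put

$$S=\tfrac12\sum_qt_qa_q(1-a_q),\qquad Q=\theta^{1/(2\nu+d)}.$$

For $d=2$, rescaling $q$ turns $S$ into a Riemann sum, with limit

$$\pi(\nu+1)(\omega_0^2-\omega_1^2)\int_0^\infty\frac{x^{2\nu+2}}{(1+x^{2\nu+2})^2}\,\frac{dx}x=\frac\pi2(\omega_0^2-\omega_1^2).$$

For $d\ge3$, the frequencies with $Q\le|q|\le2Q$ give $S\ge cQ^{d-2}$. The cases $d\le3$ now follow from (3.2) and (3.4).

Let $d\ge4$. For both $j$, the frequency $q$ contributes $-\frac12t_qa_q(1-a_q)+O(a_q^2t_q^2)$ to $\mathbb E_jD_\theta$, and $O(a_q^2t_q^2)$ to the variance. Since $\sum_qa_q^2t_q^2=O(Q^{d-4}\log Q)$, we get $z_0\to\infty$ and $z_1\to-\infty$. Theorem 4.1 applies. ∎

## 5. Nearest Neighbors in a Banach Norm

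In this section $E$ is a separable Banach space, and $\gamma_0$ is a centered Gaussian measure on $E$ with full support. Lemma 2.1 holds unchanged. Let $\varphi(r)=-\log\gamma_0(B(0,r))$, and assume that for some $K>1$ and all small $r$,

$$\varphi(r/2)\le K\varphi(r),\qquad\varphi(Kr)\le\varphi(r)/2. \tag{5.1}$$

This holds whenever $\varphi(r)$ is of the order of a negative power of $r$. Examples include Brownian motion and fractional Brownian motion in the supremum and $L^p$ norms [14].

**Theorem 5.1.** *Assume (5.1). Let $G\sim\gamma_0$, and let $\gamma_1$ be the law of $\beta G$. There is $\beta_0>1$ such that, for $1<\beta<\beta_0$, the error probability of the $k$-NN rule given $Y=1$ tends to $1$, although $R^*=0$.*

*Proof.* Condition (5.1) forces $E$ to be infinite-dimensional, so the classes are singular. Put

$$\ell_r(x)=-\log\gamma_0(B(x,r)),\qquad\psi(t,r)=\mathbb E\,\ell_r(tG).$$

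By log-concavity, $\ell_r(x)$ is jointly convex in $(x,r)$. For $X=\beta G$, the ball $B(X,r)$ has $\gamma_0$-mass $e^{-\ell_r(\beta G)}$ and $\gamma_1$-mass $e^{-\ell_{r/\beta}(G)}$. We show that the first mass is typically much larger than the second.

Take $\beta\le6/5$ and $r$ small. For $1\le t\le\beta$ set $r_t=tr/\beta$ and $\chi(t)=\psi(t,r_t)$. Unsubscripted constants below do not depend on $r$, $t$ or $\beta$.

*Step 1: an upper bound.* We use the argument of [8, Theorem 2.1]. By Gaussian isoperimetry, with probability at least $1-e^{-z^2/2}$, the point $G$ is within $r_t/4$ of some $h$ with Cameron–Martin norm $|h|\le\sqrt{2\varphi(r_t/4)}+z$. On this event, the Cameron–Martin shift inequality gives

$$\ell_{r_t}(tG)\le\ell_{r_t/2}(th)\le\varphi(r_t/2)+t^2|h|^2/2.$$

By (5.1), it follows that $\chi(t)\le C\varphi(r)$.

*Step 2: reduction to finite dimensions.* Choose $f_i\in E^*$ with $\|x\|=\sup_i|f_i(x)|$, and replace the norm by $\max_{i\le N}|f_i(x)|$. As $N\to\infty$, the corresponding functions $\ell$, $\psi$ and $\varphi$ increase to the original ones. Convexity and (5.1) give

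$$\varphi(r/\sqrt2)-\varphi(5r/6)\ge2c\,\Phi,$$

where $\Phi$ denotes the original value of $\varphi(r)$. For large $N$ we may therefore work with a norm on some $\mathbb R^d$ and a standard Gaussian vector $G$, for which

$$\chi(t)\le C\Phi,\qquad\varphi(r_t/\sqrt2)-\varphi(r_t)\ge c\,\Phi. \tag{5.2}$$

*Step 3: the derivative of $\chi$.* Fix $t$, write $\ell=\ell_{r_t}$, and let $|\cdot|$ be the Euclidean norm. Given $G$, let $W$ be a standard Gaussian vector conditioned to lie in $B(tG,r_t)$. Differentiating under the integral gives

$$\nabla\ell(tG)=\mathbb E[W\mid G],\qquad\nabla^2\ell(tG)=I-\operatorname{Cov}(W\mid G).$$

Since $\ell$ is convex, $0\le\nabla^2\ell\le I$. Let $J=\mathbb E\,\nabla^2\ell(tG)$, with eigenvalues $j_i\in[0,1)$.

The conditioning event is $W/t\in B(G,r/\beta)$. Differentiating the $N(0,t^{-2}I)$ density in $t$ therefore gives

$$t\chi'(t)=\mathbb E|W|^2-d=\mathbb E|\nabla\ell(tG)|^2-\operatorname{tr}J.$$

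For a centered function $f$ of $G$, the Hermite expansion shows that

$$\mathbb Ef^2\le\tfrac12\big(\mathbb E|\nabla f|^2+|\mathbb E\nabla f|^2\big).$$

Apply this to the coordinates of the odd map $G\mapsto\nabla\ell(tG)$, and use $(\nabla^2\ell)^2\le\nabla^2\ell$. We obtain $\mathbb E|\nabla\ell(tG)|^2\le\frac12t^2\operatorname{tr}(J+J^2)$. Hence

$$t\chi'(t)\le(t^2-1)\operatorname{tr}J-\tfrac12\operatorname{tr}\big(J(I-J)\big). \tag{5.3}$$

*Step 4: the spectrum of $J$.* Gaussian integration by parts and convexity give

$$t^2\operatorname{tr}J=\mathbb E\langle\nabla\ell(tG),tG\rangle\ge\chi(t)-\varphi(r_t).$$

Jensen's inequality gives $\chi(t)\ge\varphi(r_t/\sqrt{1+t^2})\ge\varphi(r_t/\sqrt2)$. Thus $\operatorname{tr}J\ge c\,\Phi/2$ by (5.2).

On the other hand, $\ell(tG)$ is the relative entropy of the conditional law of $W$ with respect to $N(0,I)$. Among laws with a given mean and covariance, the Gaussian one minimizes this entropy. Together with the convexity of $-\log\det$, this gives

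$$C\Phi\ge\chi(t)\ge\tfrac12\mathbb E|\nabla\ell(tG)|^2+\tfrac12\sum_i\big(-\log(1-j_i)-j_i\big). \tag{5.4}$$

For a sufficiently small constant $\varepsilon>0$, it follows that at most $\frac12\operatorname{tr}J$ of the $j_i$ exceed $1-\varepsilon$. Hence $\operatorname{tr}(J(I-J))\ge\frac\varepsilon2\operatorname{tr}J$.

If $\beta^2\le1+\varepsilon/8$, then (5.3) yields $t\chi'(t)\le-\varepsilon c\,\Phi/16$. Integrating over $[1,\beta]$ and letting $N\to\infty$, we obtain in the original norm

$$\psi(\beta,r)\le\psi(1,r/\beta)-c_\beta\,\varphi(r),\qquad c_\beta>0. \tag{5.5}$$

*Step 5: the vote.* By the Gaussian Poincaré inequality and (5.4), both $\ell_r(\beta G)$ and $\ell_{r/\beta}(G)$ have variance $O(\varphi(r))$. This bound passes to the original norm by Fatou's lemma.

Given a small $p$, use continuity to choose $r$ so that $\log(1/p)$ is the midpoint of $\psi(\beta,r)$ and $\psi(1,r/\beta)$. Then $r\to0$ as $p\to0$. By (5.5) and Chebyshev's inequality,

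$$\gamma_0(B(X,r))/p\to\infty,\qquad\gamma_1(B(X,r))/p\to0$$

in $\gamma_1$-probability. The first limit shows that $B_p(X)\subset B(X,r)$ with probability tending to $1$. The second then gives $\eta_p(X)\to0$, and Lemma 2.1 completes the proof. ∎

## Appendix A. Proof of Lemma 2.2

We drop the class index and take coordinates in an eigenbasis of $A$. Let $a_i$ be the eigenvalues, and let $w_i$ be the coordinates of $\sqrt\theta\,(I-A)(x-m)$. Under the Gaussian measure on the right of (2.5), the variable $S=\theta\|y-x\|^2/2$ has the law of $\frac12\sum_i(\sqrt{a_i}\,\xi_i-w_i)^2$. The characteristic function $\Xi$ of $S-M$ therefore satisfies

$$\log\Xi(t)=\sum_i\Big[-\tfrac12\log(1-\mathrm ita_i)-\tfrac12\mathrm ita_i-\frac{t^2a_iw_i^2}{2(1-\mathrm ita_i)}\Big].$$

Since $0\le a_i\le1$, this equals $-\frac12\sigma^2t^2(1+O(|t|))$ for $|t|\le1/2$, with an absolute implied constant.

We also have $1+a_i^2t^2\ge(1+t^2)^{a_i^2}$ and $\log(1+t^2)\ge t^2/(1+t^2)$. Once $v^2\ge8$, these give

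$$|\Xi(t)|\le(1+t^2)^{-v^2/4}\exp\Big(-\frac{t^2\sum_ia_iw_i^2}{2(1+t^2)}\Big)\le\frac1{1+t^2}\exp\Big(-\frac{\sigma^2t^2}{4(1+t^2)}\Big).$$

So $|\Xi(z/\sigma)|\le e^{-z^2/8}$ for $|z|\le\sigma$, and its integral over $|z|>\sigma$ is at most $\pi\sigma e^{-\sigma^2/8}$.

Now $\sigma\ge v/\sqrt2\to\infty$ uniformly in $x$. Hence $\Xi(z/\sigma)\to e^{-z^2/2}$ in $L^1(dz)$, uniformly in $x$. By Fourier inversion, the density $f$ of $S$ satisfies

$$\sigma f(s)=g\big((s-M)/\sigma\big)+o(1),$$

uniformly in $x$ and $s$. Finally, (2.5) gives

$$\gamma(B(x,r))=e^{s-\Lambda(x)}\int_0^\infty e^{-u}f(s-u)\,du.$$

The lemma follows because $g$ is Lipschitz. ∎
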